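# Memory-Sample Tradeoffs for Linear Regression with Discrete Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study streaming linear regression in $d$ dimensions when the features are independent copies of an arbitrary subgaussian variable, such as a random sign, and the labels carry exponentially small noise. We prove that reaching $\ell_2$ error $\epsilon$ with $S$ bits of memory takes
$$\Omega\Big(d\cdot\min\Big\{\log\frac1\epsilon,\ \frac{d^2}{S\log^2 d}\Big\}\Big)$$
examples. For every such feature law, stochastic gradient descent is therefore optimal up to a constant factor among algorithms with $O(d^2/(\log^2 d\,\log(1/\epsilon)))$ bits. Earlier tradeoffs between memory and precision were proved for Gaussian features. They do not carry over as stated, since for finitely supported features $O(d^2)$ bits and $2d$ examples already give exponentially small error. Our main tool shows that a short message about accurate labels can be reproduced from much noisier labels, with a small loss in likelihood.

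## 1 Introduction

Is accurate regression hard in small memory only because real-valued data are expensive to store? Over finite fields, Raz [Raz16, Raz17] showed that learning a parity takes quadratic memory or exponentially many examples, although each example has just $d+1$ bits. Sharan, Sidford and Valiant [SSV19] proved a real-valued counterpart. With Gaussian features and label noise of size $2^{-d/5}$, a learner with $d^2/4$ bits needs $\Omega(d\log\log(1/\epsilon))$ examples to reach a sufficiently small error $\epsilon$. A recent preprint [OAI26a] improves this to $\Omega(d\log(1/\epsilon))$, even with exact labels and any constant multiple of $d^2$ bits.

Both proofs bound high moments of the density of a Gaussian projection. Discrete features, whether Boolean or rounded to a fixed precision, obey no such bounds. They also let the learner store an example exactly and reuse it at every later precision. We know of no superlinear sample lower bound for this problem when the features are uniform signs.

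We show that the rate $d\log(1/\epsilon)$ is necessary for every subgaussian feature law.

**Theorem 1.** *Let $\xi$ be subgaussian with mean $0$ and variance $1$. There is $c>0$ such that the following holds for all large $d$. Draw $x$ uniformly from the unit sphere of $\mathbb R^d$. Let the $a_i\in\mathbb R^d$ have independent coordinates distributed as $\xi$, and let $b_i=\langle a_i,x\rangle+\eta_i$ with independent $\eta_i$ uniform on $[-2^{-d/5},2^{-d/5}]$. Suppose $\epsilon\le c$ and $d\le S\le cd^2/\log^2d$. A one-pass algorithm with $S$ bits of memory that reads at most*
$$c\,d\cdot\min\Big\{\log\frac1\epsilon,\ \frac{d^2}{S\log^2 d}\Big\}$$
*examples $(a_i,b_i)$ outputs a vector within distance $\epsilon$ of $x$ with probability at most $1/d$.*

This is the experiment of [SSV19] with the Gaussian replaced by $\xi$. Two standard algorithms put the bound in context. Take $2^{-d/10}\le\epsilon\le c$.

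The first is the update $z\leftarrow z+(b-\langle a,z\rangle)a/\nu$, where $\nu=d-1+\mathbb E\xi^4$. It multiplies the mean squared error by $1-1/\nu$, apart from an exponentially small noise term. With coordinates rounded to multiples of $\epsilon/d^2$ in $[-1,1]$, it uses $O(d\log(d/\epsilon))$ bits. Hence **the sample complexity is $\Theta(d\log(1/\epsilon))$ throughout the range**
$$Cd\log(d/\epsilon)\ \le\ S\ \le\ \frac{c\,d^2}{\log^2d\,\log(1/\epsilon)}.$$

The second algorithm stores $2d$ examples and solves least squares. The design matrix has smallest singular value $\Omega(\sqrt d)$ with high probability [RV09], so $O(\log(d/\epsilon))$ bits per label suffice. For finitely supported $\xi$ the total is $O(d^2)$ bits. For sign features and $\epsilon=2^{-d^{1/3}}$, quadratic memory thus needs $2d$ examples, whereas memory $cd^{5/3}/\log^2d$ needs $\Theta(d^{4/3})$.

The second algorithm also shows that the theorem of [OAI26a] is false for sign features. The theorem of [SSV19] is false for a symmetric three-valued $\xi$ that is nonzero with a small constant probability $q$, because the $2d$ examples then fit in $d^2/4$ bits at accuracy $2^{-qd}$.

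### 1.1 Further Directions

Theorem 1 falls short of quadratic memory by a factor $\log^2d\,\log(1/\epsilon)$. For Gaussian features in particular, [OAI26a] is stronger. We do not know whether sign features require $\Omega(d\log(1/\epsilon))$ examples with memory $cd^2$.

Most of this factor is necessary in the model that our proof handles. We cut the stream into blocks of $\Theta(d/\log d)$ examples and let the learner keep forever the $S$ bits it writes after each block. With sign features, such a learner can copy $\Omega(S/d)$ examples per block and finish after $O(d^3/(S\log d))$ examples. The second term of Theorem 1 is within a factor $O(\log d)$ of this. A substantially better bound must use the fact that old memory is overwritten.

Our proof allows Gaussian label noise as small as $2^{-d}$. It does not cover exactly noiseless labels.

### 1.2 Related Work

The branching program method of [Raz17] was extended to many discrete problems in [GRT18], and to non-Gaussian component analysis in [PGV+26]. Dagan, Kur and Shamir [DKS19] prove quadratic space bounds for other linear prediction tasks, through the problem of finding an approximate null vector. Learners that keep all their earlier messages were studied by Shamir [Sha14].

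Our stages, each of which halves the error, come from [SSV19]. The truncation of the computation path comes from [Raz17, SSV19]. Expanding a moment into independent copies and orthogonalizing them appears in [SSV19, Section 7] and [OAI26a]. We apply that device to frequencies, where those papers apply it to signals. Blocks of examples and nested cells are used for Gaussian features in [OAI26a, OAI26b].

Examining a measure one scale at a time follows Hochman and Shmerkin [HS12]. Lemma 9 is in the spirit of Chang's lemma [Cha02], which places large Fourier coefficients in a low-dimensional set. The extrapolation inequality in Lemma 10 is Chebyshev's.

## 2 Setup and Proof Overview

### Learners

A learner is a branching program with at most $2^S$ states per layer. Its transitions are arbitrary measurable, possibly randomized, functions of the current state and example. Its output depends only on its last state and on independent randomness.

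### Setup

We prove the theorem for Gaussian label noise of standard deviation $2^{-d}$. A learner receiving such labels can add the uniform noise of Theorem 1 itself. This simulates the stated experiment within total variation distance $2^{-4d/5}$ per example, which is negligible.

### Proof Overview

Two things go wrong with sign features. First, any one sign vector has probability $2^{-d}$. A distribution on a thin slab orthogonal to it therefore violates the moment bound of [SSV19, Lemma 1].

Second, the digits of $x$ need not be learned in order. Suppose the learner knows $z$ with $2^jx=z+u+e$, where $u\in\mathbb Z^d$ is unknown and $\|e\|_\infty\le1/(4d)$. Reducing $2^jb-\langle a,z\rangle$ modulo $1$ gives $\langle a,e\rangle$, up to noise. The learner can then run gradient descent on $e$ without knowing the leading digits of $x$. Several such hints would let it work at several scales in parallel, and each hint has only $O(d\log d)$ bits. A bound on the learner's total information does not rule them out.

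We therefore bound the learner's information separately in every window of $O(\log d)$ binary digits. A *frontier* advances by one digit every $\Theta(d)$ examples, and we concede all digits before it. We show that a window at distance $i$ beyond the frontier leaks only $d\,2^{-\Omega(i)}+O(S\log^2d/d)$ bits per advance. The first term is summable over time. The second gives the memory restriction.

The main step is to replace accurate labels by noisy ones. Let $A$ be an $m\times d$ matrix of independent copies of $\xi$, and let $g$ be standard Gaussian. A channel $Q$ with finitely many outputs is *$j$-blurred on $m$ examples* if
$$Q(v\mid x)=\mathbb E_{A,g}\,\Psi(v\mid A,\ Ax+2^{-j}g)$$
for some Markov kernel $\Psi$. A *level-$j$ cell* is a cube of the grid $(2^{-j}/\sqrt d)\mathbb Z^d$, so it has diameter $2^{-j}$. Write $[P-Q]_+=\sum_v\max\{P(v)-Q(v),0\}$.

**Lemma 1.** *There are constants $c_1,C_1,h_0>0$ with the following property. Let $h\ge h_0$ be an integer, $m\le c_1d/h$ and $M\ge d$. For every $4h$-blurred channel $Q$ on $m$ examples with at most $2^M$ outputs, there is an $h$-blurred channel $Q'$ on $m$ examples such that, for $x$ uniform in any level-$0$ cell,*
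$$\mathbb E_x\big[Q(\cdot\mid x)-e^{\Delta}Q'(\cdot\mid x)\big]_+\le e^{-c_1d},\qquad \Delta=C_1\big(d2^{-h/2}+hM/d+\log d\big).$$

The term $hM/d$ reflects the option of storing about $M/d$ examples. To prove the lemma, we show that the relevant label densities oscillate rapidly in only $O(M/d)$ directions. When noise is added in the other directions, each density is nearly a polynomial in the noise variance. Polynomial extrapolation then bounds its value at variance zero.

One application with $h=\Theta(\log d)$ handles windows far from the frontier. Near the frontier we apply the lemma repeatedly, each time merging two blocks and halving $h$. This recursion avoids any logarithmic loss in the number of examples.

## 3 Notation

Logarithms written $\log$ are binary. Unnamed constants $c,C$ depend only on $\xi$, and $d$ is large. Let $w$ be a power of two with $20\log d\le w\le40\log d$. Let $X_j$ be the level-$j$ cell containing $x$. Expressions such as $\Pr[X_{j+w}\mid X_j]$ are evaluated at the realized values, so they are random variables.

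A $j$-blurred channel is $j'$-blurred for every $j'\ge j$, since $\Psi$ can add noise. Running two $j$-blurred channels on separate examples gives a $j$-blurred channel, even if the second depends on the output of the first. By rescaling $x$, all levels in Lemmas 1, 5 and 6 may be shifted by a common integer.

The quantity $[P-Q]_+$ is convex, obeys the triangle inequality, and does not increase under a Markov kernel. For nonnegative vectors $P,Q$ and a probability vector $R$,
$$\sum_{v:\,P(v)>2Q(v)}P(v)\le2[P-Q]_+,\tag{1}$$
$$\sum_{v:\,R(v)>2^wP(v)}P(v)\le2^{-w}.\tag{2}$$
Since $\mathbb E\|Au\|^2=m\|u\|^2$,
$$\mathbb E_A\big\|N(Ax,r^2I)-N(Ax',r^2I)\big\|_1\le\sqrt m\,\|x-x'\|/r.\tag{3}$$

We use the following standard estimates [Ver18, Chapters 4–6]. There is a constant $K$ such that, for $m\le d$ and $g$ of dimension at most $d$,
$$\Pr[\|A\|>K\sqrt d]\le e^{-d},\qquad\Pr[\|g\|>2\sqrt d]\le e^{-d/2}.\tag{4}$$
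If $s$ is the difference of two independent columns of $A$, and $\Pi$ is an orthogonal projection of rank $k$, the Hanson–Wright inequality gives
$$\Pr[\|\Pi s\|^2\le k]\le2e^{-ck}.\tag{5}$$
Finally, a ball of radius $\rho$ in $\mathbb R^m$ has volume at most $(2\pi e\rho^2/m)^{m/2}$.

## 4 Proof of Theorem 1

Put $\lambda=\min\{c_1,c_2,1\}/20$, with $c_1$ from Lemma 1 and $c_2$ from Lemma 5. We choose four more constants, in this order:

1. a large power of two $h_*\ge h_0$;
2. a small $\gamma\le\lambda$;
3. a large integer $J_0$;
4. a small $c_0$.

The unnamed constants in Sections 5–7 do not depend on these four.

### Blocks and Stages

A *block* consists of $m_0=\lfloor\gamma d/w\rfloor$ examples, and a *stage* consists of $w$ blocks. Let $Z_\tau$ list the learner's states at the ends of the first $\tau$ blocks. Given $Z_\tau$ and $x$, the next entry is the output of a $d$-blurred channel with at most $2^S$ outputs, and this channel depends only on $Z_\tau$. We use nothing else about the transitions.

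The frontier after $\tau$ blocks is $J(\tau)=J_0+\lfloor\tau/w\rfloor$. We measure the learner's advantage in the window starting at level $j$ by
$$\alpha_j(\tau)=2^{wd}\,\Pr[X_{j+w}\mid X_j,Z_\tau].$$

### The Truncated Path

We stop the computation at the first $\tau$ for which $\alpha_j(\tau)>e^{\lambda d}$ for some $J(\tau)\le j\le2d$. Let $G_\tau$ be the event that it has not stopped at or before $\tau$. This event is determined by $(x,Z_\tau)$. All conditional probabilities refer to the original, unstopped computation.

Multiplying consecutive advantages shows that, on $G_\tau$,
$$\Pr[X_{j+kw}\mid X_j,Z_\tau]\le e^{k\lambda d}\,2^{-kwd}\qquad\text{if }j\ge J(\tau)\text{ and }j+(k-1)w\le2d.\tag{6}$$

**Lemma 2.** *If $S\ge d$ and $1\le T\le c_0d^2/(Sw^2)$, then $\Pr[G_{Tw}]\ge1-d^{-7}$.*

*Proof of Theorem 1.* Pad the program to a whole number $T\ge1$ of stages. Each stage has at least $\gamma d/2$ examples. For small enough $c$, the hypotheses give $T\le c_0d^2/(Sw^2)$ and $\epsilon\le2^{-J-4}$, where $J=J_0+T$.

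Condition on $Z_{Tw}$, on $X_J$, and on the randomness used to form the output. The level-$(J+w)$ cells within distance $\epsilon$ of the output lie in a ball of radius $2^{-J}/8$. They fill at most a fraction $(\sqrt{2\pi e}/8)^d\le0.52^d$ of $X_J$. By (6), the probability that $G_{Tw}$ holds and the learner succeeds is at most $(0.52\,e^\lambda)^d$. Adding $d^{-7}$ and the simulation error of Section 2 gives less than $1/d$. ∎

## 5 Bounding the Probability of Truncation

Lemma 2 follows from a bound on the initial advantage and a bound on its growth within a stage. We assume the hypotheses of Lemma 2 in this section and the next.

**Lemma 3.** *For each $j\ge0$, we have $\ln\alpha_j(0)\le d2^{-j}+3w$ except with probability $2^{-w}$.*

*Proof.* Let $\omega$ be the area of the sphere and $s_j=2^{-j}/\sqrt d$. Level-$j$ cells meeting the sphere lie within distance $2^{-j}$ of it, so their number is at most
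$$N_j=\omega\,2^{1-j}e^{d2^{-j}}/s_j^d.$$
Thus $\Pr[X_j]\ge2^{-w}/N_j$ except with probability $2^{-w}$.

The part of the sphere inside a cube lies on the boundary of a convex subset of that cube. Its area is therefore at most the surface area of the cube, and $\Pr[X_{j+w}]\le2d\,s_{j+w}^{d-1}/\omega$. The two bounds give $\alpha_j(0)\le4d^{3/2}2^{2w}e^{d2^{-j}}$. ∎

**Lemma 4.** *Let $\tau$ be a multiple of $w$, let $\tau<\tau'\le\tau+w$, and let $J(\tau)\le j\le2d$. Put $i=j-J(\tau)$. Then*
$$\Pr\Big[G_{\tau'-1}\ \text{ and }\ \ln\frac{\alpha_j(\tau')}{\alpha_j(\tau)}>\kappa_id+\frac{Cw^2S}{d}\Big]\le d^{-10},$$
*where*
$$\kappa_i=\begin{cases}C2^{-h_*/3}+\gamma h_*+\gamma\ln(C/\gamma),&i<2h_*,\\ C2^{-i/12},&i\ge2h_*.\end{cases}$$

We prove Lemma 4 in Section 6.

*Proof of Lemma 2.* Choose $h_*$ and then $\gamma$ so that $\sum_{i\ge0}\kappa_i\le\lambda/4$. Choose $J_0$ with $2^{-J_0}\le\lambda/4$. For $j\le2d$ and the first $Tw$ blocks, Lemmas 3 and 4 describe fewer than $d^3$ exceptional events. With probability at least $1-d^{-7}$ none of them occurs.

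In that case $G_0$ holds. Suppose that $G_{\tau'-1}$ holds and that $J(\tau')\le j\le2d$. Write $\alpha_j(\tau')/\alpha_j(0)$ as a product with one factor per complete or partial stage. These factors have distinct values of $i$, because the frontier advances after each stage. Hence
$$\ln\alpha_j(\tau')\le d2^{-J_0}+3w+d\sum_i\kappa_i+CTw^2S/d\le\lambda d/2+3w+Cc_0d\le\lambda d$$
for small $c_0$. So $G_{\tau'}$ holds, and the lemma follows by induction. ∎

## 6 Bounding the Growth of the Advantage

### Two Facts about Label Noise

The first fact lets us erase the very fine digits of the labels at no cost in likelihood. It is proved in Section 7.

**Lemma 5.** *There is $c_2>0$ with the following property. Let $\mu$ be a measure of mass at most $1$ on a level-$0$ cell, giving mass at most $e^{c_2d}2^{-3wd}$ to each level-$3w$ cell. Let $m\le c_2d/w$. For fixed $A$, let $p_{A,r}$ be the density of $Ax+rg$ under $\mu$. Then*
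$$\mathbb E_A\|p_{A,2^{-2w}}-p_{A,2^{-w}}\|_1\le d^{-17}.$$

The second fact bounds what a blurred channel reveals about a position within a cell.

**Lemma 6.** *Let $Q$ be $h$-blurred on $m\le d$ examples, and let $U$ be a level-$i$ cell, with $h,i\ge0$. In each case below there is a probability vector $R$ such that $[Q(\cdot\mid x)-e^DR]_+\le2e^{-d/2}$ for all $x\in U$.*

*(a) If $i\ge h$, take $D=Cd2^{h-i}$ and $R=Q(\cdot\mid x')$ for any $x'\in U$.*

*(b) For any $i$, take $D=mh+\frac m2\ln(Cd/m)$.*

*Proof.* Discard the event $\|A\|>K\sqrt d$.

For (a), the means $Ax$ and $Ax'$ differ by $\beta\le K\sqrt d\,2^{h-i}$ noise standard deviations. The log-likelihood ratio has law $N(\beta^2/2,\beta^2)$. It exceeds $\beta^2/2+\beta\sqrt d\le D$ with probability at most $e^{-d/2}$.

For (b), fix $x'\in U$. Except with probability $e^{-d/2}$, the label vector lies in the ball of radius $(K+2)\sqrt d$ about $Ax'$. Its density is at most $2^{hm}$, which is at most $e^D$ times the uniform density on that ball. Obtain $R$ by giving $\Psi$ the matrix $A$ and a uniform point of the ball. ∎

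### Comparison with Blurred Channels

Fix a stage with frontier $J$, and a reference level $\ell\ge J$. Let $x_*$ be uniform in $X_{\ell+3w}$, independently of everything else given that cell.

A *segment* consists of consecutive blocks $\tau+1,\dots,\tau'$ of the stage. Let $V$ list the states at the ends of these blocks, and put
$$P(v)=\Pr[V=v\mid Z_\tau,X_{\ell+3w}].$$
Call the segment *$(h,\Delta,p)$-dominated* if there is an $(\ell+h)$-blurred channel $Q$ on $(\tau'-\tau)m_0$ examples, depending only on $Z_\tau$, with
$$\Pr\big[G_{\tau'-1}\text{ and }P(V)>e^\Delta Q(V\mid x_*)\big]\le p.$$
When adjacent segments with the same $h$ are joined, the parameters $\Delta$ add and so do the parameters $p$. This follows from the chain rule for $P$, by running the two channels in succession.

**Lemma 7.** *For every $\ell\ge J$, a single block is $(w,\ CwS/d,\ d^{-15})$-dominated.*

*Proof.* Put $Y=(Z_\tau,X_{\ell+3w})$ and $P^G(v)=\Pr[G_\tau,\ V=v\mid Y]$. Suppose first that $\ell<d$.

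Let $k\ge4$ be least such that $\ell+kw\ge d$. The true channel is $(\ell+kw)$-blurred, with some kernel $\Psi$. Let $Q_i$ be the channel that uses $\Psi$ with noise $2^{-\ell-iw}$, so that $Q_k$ is the true channel.

For $4\le i<k$, condition on $Z_\tau$ and $X_{\ell+(i-1)w}$, which determine $Y$. By (6), the conditional law of $x$ restricted to $G_\tau$ satisfies the hypothesis of Lemma 5. That lemma lets us replace $Q_{i+1}$ by $Q_i$. Summing the errors gives
$$\mathbb E\,\big\|P^G-\mathbb E[\mathbf 1_{G_\tau}Q_4(\cdot\mid x)\mid Y]\big\|_1\le d^{-16}.$$

Let $\tilde x$ be a fresh uniform point of $X_{\ell+5w}$. By (3),
$$\|Q_4(\cdot\mid x)-Q_4(\cdot\mid\tilde x)\|_1\le\sqrt d\,2^{-w}.$$

Apply Lemma 1 to $Q_4$, with $h=w$, $M=S$ and levels shifted by $\ell$. This gives an $(\ell+w)$-blurred channel $Q'$ and $\Delta\le CwS/d\le\lambda d$. By (6), given $(Z_\tau,X_\ell)$, the law of $\tilde x$ restricted to $G_\tau$ is at most $e^{5\lambda d}$ times the uniform law on $X_\ell$. Hence
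$$\mathbb E\,\mathbf 1_{G_\tau}\big[Q_4(\cdot\mid\tilde x)-e^\Delta Q'(\cdot\mid\tilde x)\big]_+\le e^{(5\lambda-c_1)d}.$$

The points $\tilde x$ and $x_*$ share a level-$(\ell+3w)$ cell, and $Cd2^{-2w}\le1$. So Lemma 6(a) gives
$$e^\Delta\big[Q'(\cdot\mid\tilde x)-e\,Q'(\cdot\mid x_*)\big]_+\le2e^{(\lambda-1/2)d}.$$

By convexity, these four estimates imply
$$\mathbb E\big[P^G-e^{\Delta+1}Q'(\cdot\mid x_*)\big]_+\le2d^{-16}.\tag{7}$$
If $\ell\ge d$, the true channel is already $(\ell+w)$-blurred. We take it as $Q'$, and Lemma 6(a) alone gives (7) with $\Delta=0$.

By (1) and (7), the event that $G_\tau$ holds and $P^G(V)>2e^{\Delta+1}Q'(V\mid x_*)$ has probability at most $4d^{-16}$. By (2), the event that $G_\tau$ holds and $P(V)>2^wP^G(V)$ has probability at most $2^{-w}$. The lemma follows, since $w\le wS/d$. ∎

**Lemma 8.** *Let $\ell=J$, and let $h$ be a power of two with $h_*\le h\le w$. Every segment of at most $w/h$ blocks is $(h,\ \Delta_h,\ (2w/h-1)d^{-15})$-dominated, where*
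$$h\Delta_h\le C\big(d2^{-h/3}+w^2S/d\big)\le\lambda d.\tag{8}$$

*Proof.* Define $\Delta_w=CwS/d$ and
$$\Delta_h=2\Delta_{2h}+C\big(d2^{-h/2}+wS/d\big).$$
Multiplying by $h$ and summing over powers of two gives the first inequality in (8). The second holds for large $h_*$ and small $c_0$, because $w^2S/d\le c_0d$.

We use downward induction on $h$, starting from Lemma 7. Split the segment into at most two pieces, each of at most $w/(2h)$ blocks. Joining their channels gives a $(J+2h)$-blurred channel $Q$ with
$$\Pr\big[G_{\tau'-1}\text{ and }P(V)>e^{2\Delta_{2h}}Q(V\mid x_*)\big]\le(2w/h-2)d^{-15}.$$
The channel $Q$ is also $(J+4h)$-blurred. It uses at most $\gamma d/h$ examples and has at most $2^{wS/h}$ outputs. Lemma 1 supplies a $(J+h)$-blurred channel $Q'$ with $\Delta\le2C_1(d2^{-h/2}+wS/d)$.

Let $G'$ be the event that the inequality in (6) holds with $j=J$ and $k=3$. It contains $G_\tau$ and is determined by $(Z_\tau,X_{J+3w})$. Given these variables and $x_*$, the law of $V$ is $P$. Therefore (1) gives
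$$\begin{aligned}&\Pr\big[G',\ \ P(V)\le e^{2\Delta_{2h}}Q(V\mid x_*),\ \ Q(V\mid x_*)>2e^\Delta Q'(V\mid x_*)\big]\\&\qquad\le2e^{2\Delta_{2h}}\ \mathbb E\,\mathbf 1_{G'}\big[Q(\cdot\mid x_*)-e^\Delta Q'(\cdot\mid x_*)\big]_+\\&\qquad\le2e^{(\lambda+3\lambda-c_1)d}\le d^{-15}.\end{aligned}$$
Since $2\Delta_{2h}+\Delta+\ln2\le\Delta_h$, the channel $Q'$ completes the induction. ∎

### Progress within a Stage

*Proof of Lemma 4.* Put $J=J(\tau)$, and choose $\ell$ and $h$ according to $i=j-J$.

- If $i<2h_*$, take $\ell=J$ and $h=h_*$.
- If $2h_*\le i\le2w$, take $\ell=J$ and let $h$ be the largest power of two not exceeding $i/2$.
- If $i>2w$, take $\ell=j-2w$ and $h=w$.

In each case $\ell\le j$ and $j+w\le\ell+3w$. Split the blocks $\tau+1,\dots,\tau'$ into at most $h$ segments of at most $w/h$ blocks. By Lemma 8, or Lemma 7 in the last case, their union is $(h,h\Delta_h,2wd^{-15})$-dominated. Let $Q$ be its channel.

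Apply Lemma 6 to $Q$ and the cell $X_j$, which contains $x_*$. This gives a probability vector $R$ determined by $(Z_\tau,X_j)$. In the first case, part (b) gives $D\le\gamma d(h_*+\ln(C/\gamma))$. Part (a) gives $D\le Cd2^{-i/2}$ in the second case and $D\le1$ in the third. By (1) and (8),
$$\Pr\big[P(V)\le e^{h\Delta_h}Q(V\mid x_*),\ \ Q(V\mid x_*)>2e^DR(V)\big]\le4e^{(\lambda-1/2)d}.$$

Thus, on $G_{\tau'-1}$ and outside an event of probability $d^{-10}$,
$$\begin{aligned}\Pr[V\mid Z_\tau,X_{j+w}]&\le2^wP(V)\\&\le2^{w+1}e^{h\Delta_h+D}R(V)\\&\le2^{2w+1}e^{h\Delta_h+D}\Pr[V\mid Z_\tau,X_j].\end{aligned}$$
The first inequality uses (2) given $(Z_\tau,X_{\ell+3w})$. The last uses (2) given $(Z_\tau,X_j)$. By Bayes' rule,
$$\frac{\alpha_j(\tau')}{\alpha_j(\tau)}=\frac{\Pr[V\mid Z_\tau,X_{j+w}]}{\Pr[V\mid Z_\tau,X_j]}.$$
Now substitute (8) and the bounds on $D$. In the second case $h>i/4$, and in the third $d2^{-h/3}\le1$. This gives the stated $\kappa_i$. ∎

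## 7 Smoothing Theorems for Random Projections

It remains to prove Lemmas 1 and 5. We first prove Lemma 1 with the uniform law on a cell replaced by a Gaussian law. Let $h\ge8$, and set
$$r=2^{-4h},\qquad\sigma=2^{-h/4},\qquad\rho=2^{h/2}\sqrt d,\qquad\mu_0=N(x_0,\sigma^2I_d/d),$$
where $x_0$ is arbitrary. For $f:\mathbb R^d\to[0,1]$, put $F(\zeta)=\int e^{\mathrm i\langle\zeta,x\rangle}f(x)\,d\mu_0(x)$. Let $\theta\sim N(0,r^{-2}I_m)$.

**Lemma 9.** *There are constants $0<c_3\le1/2$ and $n_0$ such that the following holds for every $f$ and every integer $n\ge n_0$. With probability at least $1-e^{-c_3nd}$ over $A$, some subspace $E\subseteq\mathbb R^m$ of dimension less than $n$ satisfies*
$$\mathbb E_\theta\Big[|F(A^T\theta)|\ \mathbf 1\big(\|\theta\|\le2\sqrt d/r,\ \operatorname{dist}(\theta,E)>\rho\big)\Big]\le e^{-c_3d}.\tag{9}$$

*Proof.* If $n>m$, take $E=\mathbb R^m$. Otherwise, call $(\theta_1,\dots,\theta_n)$ *admissible* if each $\theta_l$ has norm at most $2\sqrt d/r$ and distance more than $\rho$ from the span of its predecessors. If (9) fails for every $E$, then integrating independent copies of $\theta$ from last to first gives
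$$\mathbb E_{\theta_1,\dots,\theta_n}\Big[\mathbf 1(\text{admissible})\prod_l|F(A^T\theta_l)|\Big]\ge e^{-c_3nd}.$$
By Markov's inequality, it suffices to prove that $\mathbb E_A\prod_l|F(A^T\theta_l)|\le e^{-2c_3nd}$ for each admissible tuple.

Fix such a tuple. Let $x_l,x_l'$ be independent samples from $\mu_0$, and define
$$\chi=\mathbb E_A\exp\Big(\mathrm i\sum_l\theta_l^TA(x_l-x_l')\Big).$$
Since $0\le f\le1$,
$$\mathbb E_A\prod_l|F(A^T\theta_l)|^2=\mathbb E\Big[\chi\prod_lf(x_l)f(x_l')\Big]\le\big(\mathbb E|\chi|^2\big)^{1/2}.$$
Expand $|\chi|^2$ using two independent copies of $A$, and integrate out the Gaussian vectors $x_l-x_l'$. The columns are independent, so
$$\mathbb E|\chi|^2=\big(\mathbb E_s\,e^{-\|Bs\|^2}\big)^d.$$
Here $s$ is as in (5), and $B$ is the $n\times m$ matrix with rows $\sigma\theta_l/\sqrt d$.

The rows of $B$ have norm at most $2^{4h+1}$. By Gram–Schmidt, the product of its singular values is at least $2^{hn/4}$. Let $k$ be the number of singular values that are at least $1$. The arithmetic-geometric mean inequality, applied to their squares, gives
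$$2^{hn/4}\le(n/k)^{k/2}\,2^{(4h+1)k}\le2^{n+5hk}.$$
Hence $k\ge n/40$. We have $\|Bs\|\ge\|\Pi s\|$ for a projection $\Pi$ of rank $k$. By (5),
$$\mathbb E\,e^{-\|Bs\|^2}\le e^{-k}+2e^{-ck}\le e^{-8c_3n}$$
for suitable $c_3$ and all $n\ge n_0$. Thus $\mathbb E_A\prod_l|F(A^T\theta_l)|^2\le e^{-4c_3nd}$, and Cauchy–Schwarz finishes the proof. ∎

Let $\Gamma$ be the average of the densities $N(0,s_lI_m)$, where $s_l=2^{-2h}(1+1/d)^l$ and $0\le l\le dh$. For fixed $A$, let $p$ be the density of $Ax+rg$ under the measure $f\,d\mu_0$.

**Lemma 10.** *Let $h\ge h_0$ and $m\le c_1d/h$, with $h_0$ large and $c_1$ small. If (9) holds for a subspace $E$ of dimension less than $n$, then for every $y$,*
$$p(y)\le e^{9d2^{-h/2}}\,2^{4hn+1}(dh+1)\,(p*\Gamma)(y)+e^{-c_3d/2}.$$

*Proof.* Let $\Pi$ project onto $E^\perp$, and put $H(s)=\mathbb E_g\,p(y+\sqrt s\,\Pi g)\ge0$. Fourier inversion gives
$$H(s)=(2\pi r^2)^{-m/2}\ \mathbb E_\theta\Big[e^{-\mathrm i\langle\theta,y\rangle}F(A^T\theta)\,e^{-s\|\Pi\theta\|^2/2}\Big].$$
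The prefactor is at most $2^{4hm}\le e^{3c_1d}$. By (4) and (9), the frequencies with $\|\Pi\theta\|>\rho$ contribute at most $e^{-d/2}+e^{-c_3d}$ to the expectation.

For the remaining frequencies and $0\le s\le2^{-h}$, we have $s\|\Pi\theta\|^2/2\le d/2$. Replacing the last exponential by its first $3d$ Taylor terms changes it by at most $(d/2)^{3d}/(3d)!\le e^{-d}$. Taking real parts, we find that on $[0,2^{-h}]$ the function $H$ is within
$$\delta=3e^{(3c_1-c_3)d}$$
of a real polynomial of degree less than $3d$.

Chebyshev's extremal inequality says that a real polynomial $q$ of degree at most $N$ satisfies
$$|q(0)|\le\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^N\max_{[\vartheta^2u,\,u]}|q|\qquad(u>0,\ 0<\vartheta<1).$$
With $u=2^{-h}$ and $\vartheta=2^{-h/2}$, it yields
$$p(y)=H(0)\le e^{9d2^{-h/2}}\Big(\max_{2^{-2h}\le s\le2^{-h}}H(s)+2\delta\Big).$$
The contribution of $\delta$ is at most $e^{-c_3d/2}$ when $h_0$ is large and $c_1$ is small.

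For $s$ in this interval, choose $l$ with $s\le s_l\le(1+1/d)s$. The covariance $\Sigma=r^2I+s\Pi$ is at most $\Sigma'=(r^2+s_l)I$. So the density of $N(0,\Sigma)$ is at most that of $N(0,\Sigma')$ times
$$(\det\Sigma'/\det\Sigma)^{1/2}\le(1+1/d)^{m/2}\,r^{-n}\le2^{4hn+1}.$$
Integrating against $f\,d\mu_0$ gives $H(s)\le2^{4hn+1}(dh+1)(p*\Gamma)(y)$. ∎

*Proof of Lemma 1.* Let $\Psi$ be the kernel of $Q$, and define
$$Q'(v\mid x)=\mathbb E\,\Psi(v\mid A,\ Ax+rg+z),\qquad z\sim\Gamma.$$
Every component of $\Gamma$ has variance at least $2^{-2h}$, so $Q'$ is $h$-blurred.

Choose $n=O(M/d)$ with $n\ge n_0$ and $2^Me^{-c_3nd}\le e^{-d}$. For suitable $C_1$, the factor in Lemma 10 is at most $e^\Delta$. Let $f_v$ be the indicator of $\{x:Q(v\mid x)>e^\Delta Q'(v\mid x)\}$, and let $p_v$ be the corresponding density. Then
$$\mathbb E_{x\sim\mu_0}\big[Q(\cdot\mid x)-e^\Delta Q'(\cdot\mid x)\big]_+=\mathbb E_A\int\sum_v\Psi(v\mid A,y)\,\big(p_v-e^\Delta p_v*\Gamma\big)(y)\,dy.\tag{10}$$

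We have two bounds on the integrand. It is always at most the density of $Ax+rg$ under $\mu_0$. By Lemmas 9 and 10 and a union bound over $v$, it is also at most $e^{-c_3d/2}$, except on a set of matrices of probability $e^{-d}$.

By (4), $Ax+rg$ lies within $(2K+2)\sqrt d$ of $Ax_0$ except with probability $3e^{-d/2}$. This ball has volume at most $(Cd/m)^{m/2}\le e^{c_3d/8}$ for small $c_1$. Use the second bound inside the ball for nonexceptional $A$, and the first bound otherwise. Then (10) is at most
$$e^{-d}+3e^{-d/2}+e^{-3c_3d/8}\le e^{-c_3d/4},$$
for every $x_0$.

Finally we pass to a cell. Convolve the uniform law on $[-\sqrt\sigma,1+\sqrt\sigma]$ with $N(0,\sigma^2)$. On $[0,1]$ the result has density at least $(1-\sigma)/(1+2\sqrt\sigma)\ge e^{-4\sqrt\sigma}$. After rescaling and taking products, the uniform law on a level-$0$ cell is at most $e^{4\sqrt\sigma d}$ times a mixture of the laws $\mu_0$. Take $h_0$ so large that $4\sqrt\sigma\le c_3/8$, and take $c_1\le c_3/8$. ∎

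*Proof of Lemma 5.* Spread the mass of each level-$3w$ cell uniformly over that cell. By (3), this changes each of the two densities by at most $\sqrt d\,2^{-w}$ in expected $L^1$ norm. We may therefore assume that $\mu$ is at most $e^{c_2d}$ times the uniform law.

Put $r=2^{-2w}$ and $p=p_{A,r}$. Let $\mathcal N_t$ convolve coordinate $t$ with $N(0,2^{-2w}-r^2)$. These operators are $L^1$ contractions, so
$$\|p-p_{A,2^{-w}}\|_1\le\sum_{t=1}^m\|p-\mathcal N_tp\|_1.$$

Fix $t$ and a Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Let $p_{\rm low}$ be $p$ convolved in coordinate $t$ with $u\mapsto d\,\psi(d\cdot u)$, and put $p_{\rm high}=p-p_{\rm low}$. Since $\|\partial_tp_{\rm low}\|_1\le d\|\psi'\|_1$,
$$\|p_{\rm low}-\mathcal N_tp_{\rm low}\|_1\le Cd2^{-w}.$$

Let $\varphi$ be the characteristic function of $\xi$, and let $\xi'$ be an independent copy of $\xi$. The average of $|\varphi|^2$ over any interval of length $L$ is at most $\mathbb E\min\{1,2/(L|\xi-\xi'|)\}$. As $L\to\infty$ this tends to $\Pr[\xi=\xi']<1$. So there is a constant $\beta<1$ that bounds the average of $|\varphi|$ over every interval of length at least $\sqrt d$. The cell has side $1/\sqrt d$, so for $|\theta_t|>d$,
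$$\mathbb E_A|\hat\mu(A^T\theta)|^2\le\iint\prod_{i=1}^d\big|\varphi(\theta_t(x_i-x_i'))\big|\,d\mu(x)\,d\mu(x')\le(e^{c_2}\beta)^d.$$
Only these frequencies occur in $p_{\rm high}$. Fourier inversion gives
$$\mathbb E_A\|p_{\rm high}\|_\infty\le2^{2wm}(e^{c_2}\beta)^{d/2}.$$

Let $x_0$ be the center of the cell. The ball of radius $2^w$ about $Ax_0$ has volume at most $2^{2wm}$. By Markov's inequality, $p$ and $\mathcal N_tp$ have expected mass at most $C\sqrt d\,2^{-w}$ outside it. Inside it we use the decomposition above, obtaining
$$\mathbb E_A\|p-\mathcal N_tp\|_1\le Cd2^{-w}+2\cdot2^{4wm}(e^{c_2}\beta)^{d/2}.$$
Since $wm\le c_2d$, the last term is exponentially small for small $c_2$. Summing over $t$ gives $Cd^22^{-w}\le d^{-17}$. ∎
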